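# Near-Tight Bounds for Simultaneous Geometric Margin Maximization of Point Classes in $\ell_r$ Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-class linear classifier has a geometric margin for each class pair, but only one weight vector for each class. We ask how much the margins must lose in comparison with separate binary SVMs. Suppose that each of $c$ classes is a single point of $\mathbf R^n$ and that margins are measured in the $\ell_r$ norm. We show that the worst-case loss is the factor $\min\{n,\ln c\}^{|1/2-1/r|}$, up to a fixed power of $\ln n$. For fixed $1<r<\infty$, the formula also holds up to a fixed power of $\ln\ln c$, uniformly in the dimension. The upper bound holds for all class pairs at once, and the lower bound holds even for the smallest margin alone. For an arbitrary norm in dimension $n\ge3$, the limiting loss as $c\to\infty$ is the Banach–Mazur distance to Euclidean space, within a factor 2. These results determine, to the same accuracy, how far apart equal ball-shaped classes must be to guarantee that a hard-margin multi-class SVM is feasible.

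## 1 Introduction

A binary support vector machine (SVM) places its hyperplane as far as possible from the two classes. An all-together multi-class SVM instead learns one affine function per class, and the boundary of a class pair is given by the difference of two of these functions. The boundaries therefore cannot be placed independently.

Tatsumi and Tanino [13] treated the class-pair margins as competing objectives. Kusunoki and Tatsumi [9] sought to enlarge them uniformly, and approximately minimized the sum of their inverse squares. Other work maximizes the smallest margin [11], or studies margins through power diagrams [1]. Daniely et al. [3] showed that independent pairwise classifiers are strictly more expressive than one multi-class linear classifier when there are sufficiently many classes. A basic question underlies these methods: how strongly do the margins conflict?

In this paper, we study the question when each class is a point or a small cluster. For point classes in the Euclidean norm there is no conflict, since the nearest-point rule is linear. This property is special to Euclidean norms [15]. Margins in other norms [10] are needed to describe, for example, robustness to coordinatewise perturbations. They also bear on the Euclidean models: a point class has margin above $\gamma$ exactly when the closed ball of radius $\gamma$ around it is strictly classified. Hence they decide whether the hard-margin problem of [9] is feasible for clusters that are not round.

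Let $\kappa$ be the worst-case factor by which the margins of $c$ point classes in $\ell_r^n$ must fall short of their binary optima, and put $\beta=|1/2-1/r|$. The Euclidean nearest-point rule gives $\kappa\le n^\beta$. For $c\ge16$, we prove
$$\min\Big\{n,\frac{\ln c}{\ln\ln c}\Big\}^{\beta}\lesssim\kappa\lesssim\min\big\{n^\beta,\ (\bar r\ln\ln c)^4(\ln c)^\beta\big\}.\tag{1}$$
Here $\bar r=\min\{\max\{r,r'\},\,2+\ln n\}$, $r'$ is the conjugate exponent, and $\lesssim$ hides an absolute constant. For example, in $\ell_4$ of unrestricted dimension the loss is $(\ln c)^{1/4+o(1)}$. For $n\ge3$ and $c\to\infty$, we determine the loss for every norm within a factor 2. For $\ell_1^n$ and $\ell_\infty^n$ this limit is exactly $(1+\sqrt n)/2$.

The upper bound is reduced to an estimate for an operator on a directed network. Its undirected counterpart is the transfer-current matrix. Schild et al. [12] bounded the spectral norm of the entrywise absolute value of that matrix by $O(\ln^2c)$, and Gurel-Gurevich et al. [5] obtained the optimal $O(\ln c)$. Interpolation from the latter bound gives the exponent $2\beta$, for undirected networks. We halve this exponent and allow directed networks. We use the heat-flow entropy idea of [5], together with a stopping argument in the manner of John and Nirenberg [6] and Caffarelli and Peral [2]. The main work is to carry out this argument with no geometric assumption on the network. The lower bound uses the notion of a $\delta$-monotone map [8].

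Section 2 defines the loss. Sections 3 and 4 prove the upper and lower bounds, and Sect. 5 states what remains open.

## 2 Multi-class Linear Classifiers

### 2.1 Geometric Margins

Let $X=(\mathbf R^n,\|\cdot\|)$, let $\|\cdot\|_*$ be the dual norm, and let $|\cdot|$ be the Euclidean norm. Class $p\in\{1,\dots,c\}$ consists of one point $x^p$, and these points are distinct. A linear classifier selects a label maximizing $f_p(x)=(w^p)^\top x+b_p$. It is *correct* if $f_p(x^p)>f_q(x^p)$ for all $p\ne q$. Its geometric margins are then
$$\gamma_{pq}=\frac{\min\{(f_p-f_q)(x^p),\ (f_q-f_p)(x^q)\}}{\|w^p-w^q\|_*}.$$
Adding the two terms in the numerator gives
$$(w^p-w^q)^\top(x^p-x^q)\ge2\gamma_{pq}\|w^p-w^q\|_*.\tag{2}$$
Thus $\gamma_{pq}\le\Delta_{pq}/2$, where $\Delta_{pq}=\|x^p-x^q\|$. A binary SVM attains this value. We write $\Delta_{\min}=\min_{p\ne q}\Delta_{pq}$.

### 2.2 The Loss of Margins

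Let $\kappa(X,c)$ be the infimum of the numbers $\kappa$ such that every set of at most $c$ point classes has a correct linear classifier with
$$\gamma_{pq}\ge\Delta_{pq}/(2\kappa)\qquad(p\ne q).$$
Define $\kappa_0(X,c)$ in the same way with $\Delta_{\min}$ in place of $\Delta_{pq}$. Then $1\le\kappa_0\le\kappa$. Neither quantity increases on passing to a subspace.

The choice $w^p=x^p$, $b_p=-|x^p|^2/2$ shows that
$$\kappa(X,c)\le\omega(X):=\max_{v\ne0}\frac{\|v\|\,\|v\|_*}{|v|^2}.\tag{3}$$
The Banach–Mazur distance $\mathrm d(X)$ is the least $d$ such that $|v|\le\|v\|\le d|v|$ in suitable coordinates. Applying (3) in those coordinates gives $\kappa(X,c)\le\mathrm d(X)$. We use two standard facts [14]: $\mathrm d(\ell_r^n)=n^\beta$, and John's theorem $\mathrm d(X)\le\sqrt n$.

## 3 Classifiers with Large Margins for All Class Pairs

Throughout this section, $c\ge16$ and $k=400\ln c$.

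### 3.1 The Dual Problem

Fix $\delta>0$. Suppose that no classifier satisfies $f_p(x)>f_q(x)$ for all $p\ne q$ and all $x$ with $\|x-x^p\|\le\delta\Delta_{pq}$. The corresponding linear functionals of $(w,b)$ form a compact set. By the separation theorem, its convex hull contains zero. Combining the terms of each ordered pair, we obtain weights $a_{pq}\ge0$, not all zero, and vectors $\|y_{pq}\|\le\delta\Delta_{pq}$ such that
$$\sum_{p\ne q}a_{pq}(f_p-f_q)(x^p+y_{pq})=0\quad\text{for all }(w,b).\tag{4}$$

The coefficients of $b$ show that $a$ is a circulation: inflow equals outflow at every vertex. Restrict to one connected component of its support, which is strongly connected. We call such a circulation a *network*, and write $E$ for its set of edges $e=(p,q)$. For functions on the vertices, put $\nabla_eu=u_q-u_p$ and
$$B(u,h)=\sum_ea_e(u_q-u_p)h_q=\sum_ea_eu_p(h_p-h_q).$$
Then $B(u,u)=\frac12\sum_ea_e(\nabla_eu)^2$. Hence, for each edge function $y$, the equation
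$$B(z,h)=\sum_ea_ey_e\nabla_eh\quad\text{for all }h\tag{5}$$
has a solution $z$, unique up to a constant. Define $\Pi y=\nabla z$. Taking $h=z$ shows that $\Pi$ has norm at most 2 on $L_2(a)$. Its adjoint is the operator $\Pi$ of the reversed network.

Let $\|\Pi\|_X$ be the norm of $\Pi$ acting coordinatewise on $L_2(a;X)$, where $\|y\|^2=\sum_ea_e\|y_e\|^2$. The coefficients of $w$ in (4) say that $\nabla x=\Pi y$. Since $\|y_e\|\le\delta\|\nabla_ex\|$, we get $1\le\delta\|\Pi\|_X$. Consequently,
$$\kappa(X,c)\le\tfrac12\sup\|\Pi\|_X,\tag{6}$$
where the supremum is over networks with at most $c$ vertices.

We need one more elementary estimate. For an edge $e=(p,q)$, let $z^e$ solve $B(z^e,h)=\nabla_eh$ for all $h$. By the maximum principle, its values lie between $z^e_p$ and $z^e_q$. Also $\frac12a_e(\nabla_ez^e)^2\le\nabla_ez^e$, so its oscillation is at most $2/a_e$. It follows that the solution of (5) satisfies
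$$\max z-\min z\le2\sum_e|y_e|.\tag{7}$$
In particular, all entries of $\Pi$ and of its adjoint have absolute value at most 2. Hence
$$\sqrt{a_e/a_{e'}}\,|\Pi_{ee'}|\le2\min\big\{\sqrt{a_e/a_{e'}},\sqrt{a_{e'}/a_e}\big\}.\tag{8}$$

### 3.2 Reduction to a Scalar Problem

Let $X=\ell_r^n$ with $2\le r<\infty$. Choose unit vectors $y\in L_2(a;X)$ and $y^*\in L_2(a;X^*)$ with $\langle\Pi y,y^*\rangle=\|\Pi\|_X$. Define
$$m_e=\tfrac13\big(a_e\|y_e\|^2+a_e\|y^*_e\|_*^2+|E|^{-1}\big),\qquad d_e=\sqrt{m_e/a_e},\qquad\mu_v=\sum_{e\ni v}m_e.$$
The measures $m$ and $\mu$ have total masses 1 and 2. Norms and inner products of scalar functions will refer to $m$ on edges and to $\mu$ on vertices. The edges touching a vertex set $S$ have measure at most $\mu(S)$.

Put $\partial u(e)=\nabla_eu/d_e$, and define
$$Lu(q)=\frac1{\mu_q}\sum_pa_{pq}(u_q-u_p),\qquad P_s=\exp(-sL),$$
$$A_t=(I+tL)^{-1}=\frac1t\int_0^\infty\exp(-s/t)P_s\,ds.$$
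Then $\langle Lu,h\rangle=B(u,h)$. The matrices $P_s$ and $A_t$ are stochastic and preserve $\mu$. Moreover, $A_t\le2A_{2t}$ entrywise.

For a stochastic matrix $P$ and an edge $e=(p,q)$, let
$$\eta_e(P)=\sum_v\big(\sqrt{P(p,v)}-\sqrt{P(q,v)}\big)^2,\qquad H_e=\frac1{d_e^2}\int_0^\infty\eta_e(P_s)\,ds.$$
The entropy $-\sum_{p,v}\mu_pP_s(p,v)\ln P_s(p,v)$ starts at zero and never exceeds $2\ln c$. Its derivative is
$$\sum_ea_e\sum_vP_s(p,v)\ln\frac{P_s(p,v)}{P_s(q,v)}\ge\sum_ea_e\eta_e(P_s).$$
Therefore $\sum_em_eH_e\le2\ln c$. By convexity of $\eta_e$,
$$\eta_e(A_t)\le H_ed_e^2/t.\tag{9}$$

We delete three sets of edges, each of measure at most $1/200$:

- the edges with $H_e>k$;
- the edges with $m_e<1/(200c^2)$;
- the edges for which $\lfloor\log_{c^4}a_e\rfloor$ lies in one residue class modulo 200, chosen to have least measure.

The remaining set $G$ splits into *blocks*, lying between consecutive deleted values of $\lfloor\log_{c^4}a_e\rfloor$. Within a block, the numbers $d_e$ differ by a factor at most $c^{O(1)}$. In different blocks, the weights $a_e$ differ by a factor at least $c^4$.

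For a block $F$ and a scalar function $g$ supported on $F$, let $Q_Fg$ be the restriction of $\Pi(dg)/d$ to $F$. Then $\|Q_F\|_{2\to2}\le2$. We claim that
$$\|\Pi\|_X\le4+4\max_F\|Q_F\|_{r\to r}.\tag{10}$$
The parts of $y$ and $y^*$ outside $G$ have norms at most $\sqrt{9/200}<1/4$. Removing them changes $\langle\Pi y,y^*\rangle$ by at most $\|\Pi\|_X/2$. By (8) and $|E|\le c^2$, pairs of edges in different blocks contribute at most 2. Finally, $\|y_e/d_e\|\le\sqrt3$. Applying the operators $Q_F$ to each coordinate of $y/d$ gives a function of norm at most $\sqrt3\max_F\|Q_F\|_{r\to r}$ in $L_r(m;\ell_r^n)$, and hence in $L_2(m;\ell_r^n)$. This bounds the contribution within blocks and proves (10).

### 3.3 Estimates at One or Two Scales

Fix a block $F$ and a function $g$ supported on $F$ with $|g|\le1$. Put $\sigma=\|g\|_2^2$. Let $z$ be the mean-zero solution of (5) for $y=dg$, so that $Q_Fg=\partial z$ on $F$. Define $u_t=z-A_tz$. Then
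$$B(u_t,h)+t^{-1}\langle u_t,h\rangle=\langle g,\partial h\rangle,\qquad u_T-u_t=(1-t/T)A_tu_T.\tag{11}$$
We also define
$$\Gamma u(q)=\frac1{\mu_q}\sum_pa_{pq}(u_q-u_p)^2,\qquad\phi_t=\Gamma u_t+u_t^2/t.$$
Note that $\Gamma u=2uLu-L(u^2)$. Taking $h=u_t$ in (11) gives $\|\phi_t\|_1\le4\sigma$.

If $\chi$ is nondecreasing and 1-Lipschitz, then
$$B(u,\chi(u))=\sum_ea_e\int_{u_p}^{u_q}\big(\chi(u_q)-\chi(s)\big)\,ds\ge\tfrac12\|\partial\chi(u)\|_2^2.\tag{12}$$
The equality uses the circulation property. The same inequality holds for the reversed network, whose operator is $L^*$.

**Lemma 1.** *For every integer $\lambda\ge1$, every $t>0$ and every vertex set $S$,*
$$\mu\{|u_t|>\lambda\sqrt t\}\lesssim2^{-\lambda}\sigma,\qquad\langle1_S,A_t\phi_t\rangle\lesssim\lambda^2\mu(S)+2^{-\lambda}\sigma.$$

*Proof.* Write $u=u_t$ and $\bar u=u/\sqrt t$. For $s\ge1$, take $h=(u-s\sqrt t)_+$ in (11). Since $|g|\le1$, the right side is at most $\frac12\|\partial h\|_2^2+\frac12\mu\{\bar u>s\}$. By (12),
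$$\langle\bar u,(\bar u-s)_+\rangle\le\tfrac12\mu\{\bar u>s\}.$$
Thus $\mu\{\bar u>s+1\}\le\frac14\mu\{\bar u>s\}$. The same holds for $-\bar u$, and $\|\bar u\|_2^2\le4\sigma$. This proves the first assertion, and also
$$\|(|u|-\lambda\sqrt t)_+\|_2^2\lesssim t2^{-\lambda}\sigma.\tag{13}$$

Let $W=A_t^*1_S$. Then $0\le W\le1$, $\|W\|_1=\mu(S)$ and $L^*W=(1_S-W)/t\ge-W/t$. The identity for $\Gamma$ and (11) give
$$\langle W,\phi_t\rangle\le2\langle g,\partial(Wu)\rangle.$$
We have $\partial(Wu)=W_q\,\partial u+u_p\,\partial W$ and
$$2\sum_em_eW_q|\partial u|\le\tfrac12\langle W,\Gamma u\rangle+2\mu(S).$$
Therefore
$$\langle W,\phi_t\rangle\le4\mu(S)+4\sum_em_e|u_p||\partial W|.\tag{14}$$

By (12) for $L^*$, we have $\|\partial\min\{W,\tau\}\|_2^2\le2\tau\mu(S)/t$ for $\tau>0$. Put $W_i=\min\{W,2^{-i}\}-\min\{W,2^{-i-1}\}$. Then $|\partial W_i|\le|\partial\min\{W,2^{-i}\}|$, and the support of $\partial W_i$ has measure at most $2^{i+1}\mu(S)$. Hence $\|\partial W_i\|_1\le2\mu(S)/\sqrt t$.

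In the last sum of (14), split $|u|$ at the height $\lambda\sqrt t$. For the excess, use (13) and Cauchy–Schwarz. For the bounded part, write $W=\sum_{i=0}^{\lambda-1}W_i+\min\{W,2^{-\lambda}\}$. Use the $L_1$ bound for each $W_i$, and Cauchy–Schwarz with $\|u\|_2^2\le4t\sigma$ for the last term. We obtain
$$\sum_em_e|u_p||\partial W|\lesssim\lambda^2\mu(S)+\sqrt{2^{-\lambda}\sigma\mu(S)},$$
which proves the second assertion. ∎

The next lemma lets us cross any number of scales in one step.

**Lemma 2.** *If $e=(p,q)\in F$ and $2kd_e^2\le t\le T/2$, then*
$$|\partial(u_T-u_t)(e)|^2\le32k\sum_{v\in\{p,q\}}A_t(\phi_T+\phi_t)(v).$$

*Proof.* Let $h=A_tu_T$ and $V=A_t(u_T^2)-h^2$. Since $u_T=h+tLh$,
$$V=A_t\big[(u_T-h)^2+t\Gamma h\big].$$
By (11), $h=(u_T-u_t)/(1-t/T)$ and $u_T-h=(u_t-(t/T)u_T)/(1-t/T)$. Hence $V\le8tA_t(\phi_T+\phi_t)$.

Put $\eta=\eta_e(A_t)$. By (9), $\eta\le kd_e^2/t\le1/2$. We have
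$$\nabla_eh=\sum_v\big(A_t(q,v)-A_t(p,v)\big)\Big(u_T(v)-\frac{h_p+h_q}2\Big).$$
Cauchy–Schwarz gives $(\nabla_eh)^2\le2\eta\big(V_p+V_q+(\nabla_eh)^2/2\big)$, so $(\nabla_eh)^2\le4\eta(V_p+V_q)$. The assertion follows because $|\partial(u_T-u_t)|\le|\partial h|$. ∎

### 3.4 Combining the Scales

**Lemma 3.** *There is an absolute constant $K_0$ such that, for every integer $\lambda\ge1$,*
$$m\{|Q_Fg|>K_0\lambda^3\sqrt k\}\le K_0k^32^{-\lambda}\sigma.$$

*Proof.* Put $\zeta=k^32^{-\lambda}\sigma$ and $\Lambda=K\lambda^2$, where $K$ is a sufficiently large absolute constant.

*Step 1: the range of scales.* Let $d_-$ and $d_+$ be the extreme values of $d_e$ on $F$. By (7), $\|z\|_\infty\le2c^2d_+$. Also
$$\|\partial A_Tz\|_2^2=\frac2T\langle z-A_Tz,A_Tz\rangle\le\frac2T\|z\|_2^2.$$
Put $t_j=2^jd_-^2$. Since $m_e\ge1/(200c^2)$ on $F$, there is $J\lesssim k$ such that $t_J\ge2kd_+^2$ and $|\partial(z-u_{t_J})|\le1$ on $F$. We now write $u_j,\phi_j,A_j$ for the objects at time $t_j$, $0\le j\le J$.

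*Step 2: a stable threshold.* Given $\theta\in[\Lambda,2\Lambda]$, call a pair of indices $i<j$ *active* at $v$ if $A_i\phi_j(v)>\theta$. Call two vertices *$j$-split* if some pair $i<j'$ with $i\ge j+2\lambda$ is active at exactly one of them. Define a measure on ordered pairs of vertices by
$$\nu_j(v,v')=\mu_vA_j(v,v')+m_{(v,v')}\mathbf 1[d_{(v,v')}^2\le t_j],$$
where the second term is zero for non-edges. We claim that $\theta$ can be chosen so that
$$\sum_j\nu_j\{j\text{-split pairs}\}\lesssim\zeta.\tag{15}$$

Let $Y=A_i\phi_{j'}$ and $Z=\min\{Y,2\Lambda\}$. From $LY\ge-Y/t_i$ we get $LZ\ge-Z/t_i$. Since $LZ$ has mean zero, $\|(LZ)_+\|_1\le4\sigma/t_i$. Therefore
$$\int(Z_v-Z_{v'})^2\,d\nu_j\le2t_j\langle A_j^*Z+Z,LZ\rangle\le32\Lambda\sigma t_j/t_i.$$

Choose $\theta$ uniformly at random. It separates $Y_v$ from $Y_{v'}$ with probability at most $|Z_v-Z_{v'}|/\Lambda$. This can happen only if one of the two values exceeds $\Lambda$, and such pairs have $\nu_j$-measure at most $3\mu\{Y>\Lambda\}\le12\sigma/\Lambda$. By Cauchy–Schwarz, the expected measure of separated pairs is at most $20\sigma\sqrt{t_j/t_i}$. Summing over $j$, $j'$ and $i\ge j+2\lambda$ proves the claim. Fix such a $\theta$.

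*Step 3: few stops.* For each vertex, define a sequence starting with $j_0=J$. Given $j_s$, let $i_s$ be the largest index such that the pair $i_s<j_s$ is active, or $i_s=-1$ if there is none. Put $j_{s+1}=i_s-2\lambda$ if this number is nonnegative. Otherwise, end the sequence. Let $\pi_s$ be the measure of the vertices for which $j_s$ exists. Markov's inequality gives $\pi_1\le4J\sigma$.

For $s\ge1$, let $\Omega=\{v:j_s(v)=j\}$ and $W=A_j^*1_\Omega$. Membership in $\Omega$ depends only on pairs whose lower index is at least $j+2\lambda$. Thus
$$\mu(\Omega\cap\{W<1/2\})\le2\langle1_\Omega,1-W\rangle\le2\nu_j\{j\text{-split pairs}\}.\tag{16}$$

We use the Hopf–Dunford–Schwartz inequality [4, Sect. VIII.7]. It states that, for a continuous positive semigroup contracting $L_1(\nu)$ and $L_\infty(\nu)$, the supremum of the time averages of $\phi\ge0$ exceeds $\alpha$ on a set of $\nu$-measure $O(\|\phi\|_{L_1(\nu)}/\alpha)$.

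The semigroup $\exp(-\tau/t_j)P_\tau$ has these properties for $\nu=W\mu$, because $P_\tau^*W\le\exp(\tau/t_j)W$. For $i<j$, the matrix $A_i$ is at most twice an exponentially weighted mean of this semigroup, and such a mean is a mixture of time averages. Let $U$ be the set where some pair $i<j$ is active. The maximal inequality and Lemma 1 give
$$\langle W,1_U\rangle\lesssim\frac{\langle W,\phi_j\rangle}\Lambda\lesssim\frac{\lambda^2\mu(\Omega)+2^{-\lambda}\sigma}\Lambda.$$
A vertex of $\Omega$ has a further term $j_{s+1}$ only if it lies in $U$. Combine the last inequality with (16), sum over $j$, and use (15). For large $K$ we obtain $\pi_{s+1}\le\pi_s/2+O(\zeta)$. Hence $\pi_\lambda\lesssim\zeta$.

*Step 4: descent along an edge.* For $e=(p,q)\in F$, let $j(e)$ be the least index with $t_{j(e)}\ge2kd_e^2$. Then $t_{j(e)}\le4kd_e^2$. Discard $e$ in any of the following cases:

- its endpoints are $j(e)$-split;
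- $j_\lambda(p)$ exists;
- at an endpoint, $A_j\phi_j>\Lambda$ or $|u_j|>\lambda\sqrt{t_j}$ for some $j$.

Lemma 1 with $S=\{A_j\phi_j>\Lambda\}$ gives $\mu(S)\lesssim2^{-\lambda}\sigma$. Thus the discarded edges have measure $O(\zeta)$.

For a remaining edge, Lemma 2 gives $|\partial(u_j-u_i)(e)|\lesssim\lambda\sqrt k$ in two situations. The first is a *unit step*, $i=j-1\ge j(e)$, since $A_{j-1}\le2A_j$. The second is a *long step*, in which $i\ge j(e)+2\lambda$ and the pair $i<j$ is inactive at $p$, and hence also at $q$.

Descend from $J$ along the sequence of $p$. If $j_s>j(e)+2\lambda$, at most one long step reaches $\max\{i_s+1,\ j(e)+2\lambda\}$. If this index still exceeds $j(e)+2\lambda$, then $2\lambda+1$ unit steps reach $j_{s+1}$. Once the index is at most $j(e)+2\lambda$, use unit steps to reach $j(e)$.

There are $O(\lambda^2)$ steps in total. At the end,
$$|\partial u_{j(e)}(e)|\le2\lambda\sqrt{t_{j(e)}}/d_e\le4\lambda\sqrt k.$$
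Together with Step 1, this gives $|\partial z(e)|\lesssim\lambda^3\sqrt k$. ∎

### 3.5 The Margin Guarantee

Write $Q=Q_F$. Choose $\lambda=O(k)$ so that the right side of Lemma 3 is below $1/(200c^2)$. The exceptional set is then empty, so $\|Q\|_{\infty\to\infty}\le R_1$ for some $1\le R_1\lesssim k^4$. If $2\le r\le2+1/\ln k$, the Riesz–Thorin theorem gives $\|Q\|_{r\to r}\lesssim1$.

For larger finite $r$, choose $\lambda=O(r\ln k)$ with $K_0k^32^{-\lambda}\le R_1^{-r}$, and put $R=K_0\lambda^3\sqrt k$. Given an arbitrary $g$ on $F$ and $s>0$, let
$$g_1=g\,\mathbf 1[|g|>s/R],\qquad g_2=g\,\mathbf 1[s/R_1<|g|\le s/R].$$
Apply the $L_2$ bound to $g_1$, Lemma 3 to $Rg_2/s$, and the $L_\infty$ bound to the remainder. Since $g_2=0$ unless $R<R_1$, we obtain
$$m\{|Qg|>3s\}\le4s^{-2}\|g_1\|_2^2+R_1^{2-r}s^{-2}\|g_2\|_2^2.$$
Integration against $rs^{r-1}ds$ yields
$$3^{-r}\|Qg\|_r^r\le\frac r{r-2}\,(4R^{r-2}+1)\|g\|_r^r.$$
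In both cases, (10) gives $\|\Pi\|_{\ell_r^n}\lesssim(r\ln k)^4k^\beta$.

If $s=2+\ln n<r\le\infty$, the norms of $\ell_r^n$ and $\ell_s^n$ differ by a factor less than 3, so we may use the bound for $s$. The case $r<2$ follows by taking adjoints. By (6), we have proved the following.

**Theorem 1.** *For $1\le r\le\infty$, $n\ge1$ and $c\ge16$,*
$$\kappa(\ell_r^n,c)\lesssim(\bar r\ln\ln c)^4(\ln c)^{|1/2-1/r|}.$$

For any $\kappa>\kappa(\ell_r^n,c)$, such a classifier is obtained from the convex system
$$(f_p-f_q)(x^p)\ge1+\frac{\Delta_{pq}}{2\kappa}\|w^p-w^q\|_{r'}\qquad(p\ne q).$$

## 4 Training Sets on Which the Margins Conflict

Let $n\ge3$ and $0<\varepsilon\le1/16$. By John's theorem, we may assume $|v|/\sqrt n\le\|v\|\le|v|$. A map $F$ is *$\delta$-monotone* if
$$(F(x)-F(x'))^\top(x-x')\ge\delta\,\|F(x)-F(x')\|_*\|x-x'\|$$
throughout its domain. Let $\mathcal N$ consist of the points of $N^{-1}\mathbf Z^n$ with $|x|\le2$, where $N=\lceil Kn^6/\varepsilon\rceil$ and $K$ is a large absolute constant.

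### 4.1 From the Smallest Margin to All Pairs

**Lemma 4.** *Let $1/(2\sqrt n)\le\delta\le1$. There is a set $\mathcal X\supseteq\mathcal N$ of $(n/\varepsilon)^{O(n)}$ point classes with the following property. If a correct classifier for $\mathcal X$ has all margins at least $\delta\Delta_{\min}/2$, then $x^p\mapsto w^p$ is injective and $(1-8\varepsilon)\delta$-monotone on $\mathcal N$.*

*Proof.* For distinct $x,x'\in\mathcal N$, put $v=x'-x$. In the ball of radius $(1-6\varepsilon)\delta\|v\|$ around $v$, take an $\varepsilon\delta\|v\|$-net with at most $(3/\varepsilon)^n$ points. For each net point, choose a vector $z$ within $\varepsilon\delta\|v\|$ of it and numbers $s,s'\in(0,\varepsilon)$. Form the segment
$$[x+sz,\ x'-s'z].$$

Its line passes through $x+\frac s{s+s'}v$ and has direction $v'=v-(s+s')z$. For unrestricted parameters, this can be any line through an interior point of $[x,x']$. Since $n\ge3$, any two of the lines can be made skew, and any line can be made to avoid a given point of $\mathcal N$. Each such requirement is therefore the nonvanishing of a Gram determinant that is a nonzero polynomial of bounded degree in the parameters.

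There are $(n/\varepsilon)^{O(n)}$ requirements, and each parameter may range over an interval of length $(\varepsilon/n)^{O(1)}$. A nonzero polynomial cannot vanish on a product grid having more values in each coordinate than its degree. Hence all requirements can be met with parameters in $R^{-1}\mathbf Z$, for a multiple $R=(n/\varepsilon)^{O(n)}$ of $N$. The determinants are then at least $R^{-O(1)}$. So are the lengths of the segments, their mutual distances, and their distances from $\mathcal N$.

Take a sufficiently small $h=R^{-O(1)}$, and divide every segment into equal steps of norm between $h$ and $(1+\varepsilon)h$. Let $\mathcal X$ consist of $\mathcal N$ and all division points, including endpoints. It has $R^{O(1)}$ points, and $\Delta_{\min}\ge h$.

Let $\xi$ be the increment of the weight vector along one step. By (2) and $\|v'\|\ge(1-4\varepsilon)\|v\|$,
$$\xi^\top v'\ge(1-5\varepsilon)\delta\|v\|\,\|\xi\|_*.$$
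Moreover, $(1-s-s')z=v'+(z-v)$ and $\|z-v\|\le(1-5\varepsilon)\delta\|v\|$. Thus $\xi^\top z\ge0$. The two jumps joining the segment to $x$ and $x'$ are positive multiples of $z$, so (2) gives the same inequality for them.

Summing gives $(w(x')-w(x))^\top z\ge0$. The vectors $z$ approximate every point of the original ball within $2\varepsilon\delta\|v\|$, which proves monotonicity. Injectivity follows from correctness. ∎

### 4.2 Averaging the Weight Vectors

**Lemma 5.** *Let $1/(4\sqrt n)\le\delta\le1$. If $\mathcal N$ carries an injective $\delta$-monotone map, then there is an invertible $(1-\varepsilon)\delta$-monotone linear map on $\mathbf R^n$.*

*Proof.* Define $F$ on the Euclidean unit sphere by evaluating the given map at a nearest point of $\mathcal N$. That point is within $\tau=\varepsilon/(Kn^5)$. For a uniform point $x$ of the sphere, normalize so that $\mathbf EF(x)=0$ and $\mathbf E\|F(x)\|_*=1$. With $\xi=F(x)-F(x')$, we have
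$$\xi^\top(x-x')\ge\|\xi\|_*(\delta\|x-x'\|-4\tau).\tag{17}$$

Put $M=\mathbf E[F(x)x^\top]$. For $|v|=1$, let $x'=x-2(x^\top v)v$. Then $x'$ is also uniform, and $Mv=\frac12\mathbf E[(x^\top v)\xi]$. Averaging (17) gives, for all $v$ by homogeneity,
$$v^\top Mv\ge\delta\|v\|\,\|Mv\|_*-2\tau|v|^2.\tag{18}$$

It remains to absorb the last term. Let $x,x'$ now be independent. With probability at least $1/2$, a third uniform point is at Euclidean distance at least $1/2$ from both. The triangle inequality through that point gives
$$1\le\mathbf E\|\xi\|_*\le8\,\mathbf E\big[\|\xi\|_*|x-x'|\big].$$
Hence (17) gives $2\operatorname{tr}M\ge\delta/(8\sqrt n)-8\tau\gtrsim1/n$. In particular, $|Mu|\gtrsim n^{-2}$ for some $|u|=1$.

Given $|v|=1$, choose the sign of $u$ so that $v^\top Mu\le0$. Apply (18) to $v+su$ with $s=1/(16n)$:
$$2|Mv|+s^2|Mu|\ge2s\big(s|Mu|-|Mv|\big)-8\tau.$$
It follows that $|Mv|\gtrsim n^{-4}$, and so $\delta\|v\|\,\|Mv\|_*\gtrsim n^{-5}$. For large $K$, the last term of (18) is at most an $\varepsilon$ fraction of the preceding one. ∎

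### 4.3 The Lower Bound

Suppose that $M$ is invertible and $\delta$-monotone. Then $[v]=\sqrt{v^\top Mv}$ is a Euclidean norm. Let $\alpha_1=\max\|v\|/[v]$ and $\alpha_2=\max[v]/\|v\|$, so that $\mathrm d(X)\le\alpha_1\alpha_2$.

A norming functional $\psi_1$ at a maximizer for $\alpha_1$ satisfies $|\psi_1(x)|\le\|x\|$ and has $[\cdot]$-dual norm at least $\alpha_1$. Choose $\|v\|=1$ with $[v]=\alpha_2$. The functional $\psi_2(x)=v^\top Mx$ satisfies $|\psi_2(x)|\le\|Mx\|_*$ and has $[\cdot]$-dual norm at least $\alpha_2$. Bisecting the smaller angle between their directions gives a vector with $[x]=1$ and $|\psi_1(x)\psi_2(x)|\ge\alpha_1\alpha_2/2$. Therefore
$$\mathrm d(X)\le2/\delta.\tag{19}$$

Suppose further that the norm is invariant under signed permutations of the coordinates. Its John ellipsoid is then a ball, so our normalization only rescales it. The $\delta$-monotone matrices form a convex cone that is invariant under conjugation by signed permutations. Averaging $M$ gives a positive multiple of the identity. Hence
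$$\omega(X)\le1/\delta.\tag{20}$$

Now let $c$ be at least the size bound in Lemma 4, and take any $\kappa$ with $\kappa_0(X,c)<\kappa\le2\sqrt n$. Lemmas 4 and 5 give an invertible $(1-9\varepsilon)/\kappa$-monotone matrix. Applying (19) and (20), and rescaling $\varepsilon$, proves the following.

**Theorem 2.** *There is an absolute constant $K_1$ such that, for every normed space $X$ of dimension $n\ge3$, every $0<\varepsilon<1$ and every $c\ge(n/\varepsilon)^{K_1n}$,*
$$\tfrac12(1-\varepsilon)\,\mathrm d(X)\le\kappa_0(X,c)\le\kappa(X,c)\le\mathrm d(X).$$
*If the norm is invariant under signed permutations, both quantities lie between $(1-\varepsilon)\omega(X)$ and $\omega(X)$.*

For $\ell_1^n$ and $\ell_\infty^n$, we have $\omega=\max_{|v|=1}v_1\sum_iv_i=(1+\sqrt n)/2$. Thus, as $c\to\infty$, no linear classifier improves on the worst-case guarantee of the Euclidean nearest-point rule.

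Apply Theorem 2 with $\varepsilon=1/2$ to a coordinate subspace of $\ell_r^n$ whose dimension is of order $\min\{n,\ln c/\ln\ln c\}$. If that dimension is below 3, use $\kappa_0\ge1$. Together with Theorem 1, this gives the announced estimate.

**Corollary 1.** *For $1\le r\le\infty$ and $c\ge16$, both $\kappa_0(\ell_r^n,c)$ and $\kappa(\ell_r^n,c)$ satisfy (1).*

A Banach space whose finite-dimensional subspaces have bounded $\mathrm d$ is isomorphic to a Hilbert space [7]. Conversely, (3) applies to an equivalent Hilbert norm. Using continuous affine functions as classifiers, we obtain the following.

**Corollary 2.** *For a real Banach space $X$, each of $\kappa_0(X,c)$ and $\kappa(X,c)$ is bounded in $c$ if and only if $X$ is isomorphic to a Hilbert space.*

Finally, consider classes with many examples around centers $x^p$. Moving an example changes its distance to a hyperplane by at most the length of the move. In the other direction, if a family of closed balls cannot be strictly classified, the separation argument of Sect. 3.1 finds finitely many of their points that cannot be strictly classified.

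**Corollary 3.** *Let $X$ be finite-dimensional.*

1. *Let $\kappa>\kappa(X,c)$. Suppose that, in a $c$-class training set, all examples of class $p$ lie within $\min_{q\ne p}\Delta_{pq}/(4\kappa)$ of $x^p$. Then one linear classifier separates the training set, with margin at least $\Delta_{pq}/(4\kappa)$ for every pair $pq$.*
2. *Let $0<\kappa<\kappa_0(X,c)$. There is a finite training set with at most $c$ classes, each within $\Delta_{\min}/(2\kappa)$ of its center, that no linear classifier separates.*

## 5 Concluding Remarks

For point classes, we have determined the conflict among the class-pair margins in $\ell_r^n$ up to the logarithmic factors in (1). For equal ball-shaped clusters, the same quantity is the ratio of separation to radius that guarantees feasibility of the hard-margin models of [9, 13].

The results are worst-case statements about hard margins. We have not removed the powers of $\ln\ln c$. For $r=1$ and $r=\infty$, the upper bound also contains a power of $\ln n$, so it gives no dimension-free estimate at these two endpoints. We do not know whether the loss in $\ell_r$ has exact order $(\ln c)^{|1/2-1/r|}$ for every fixed $1<r<\infty$.

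## References

1. Borgwardt, S.: On soft power diagrams. arXiv:1307.3949 (2013)
2. Caffarelli, L.A., Peral, I.: On $W^{1,p}$ estimates for elliptic equations in divergence form. Comm. Pure Appl. Math. **51**, 1–21 (1998)
3. Daniely, A., Sabato, S., Shalev-Shwartz, S.: Multiclass learning approaches: a theoretical comparison with implications. arXiv:1205.6432 (2012)
4. Dunford, N., Schwartz, J.T.: Linear Operators, Part I. Interscience, New York (1958)
5. Gurel-Gurevich, O., Nachmias, A., Sachdeva, S.: A tight bound on localization of electrical flows. Preprint (2026)
6. John, F., Nirenberg, L.: On functions of bounded mean oscillation. Comm. Pure Appl. Math. **14**, 415–426 (1961)
7. Joichi, J.T.: Normed linear spaces equivalent to inner product spaces. Proc. Amer. Math. Soc. **17**, 423–426 (1966)
8. Kovalev, L.V.: Quasiconformal geometry of monotone mappings. J. London Math. Soc. **75**, 391–408 (2007)
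9. Kusunoki, Y., Tatsumi, K.: A multi-class support vector machine based on geometric margin maximization. In: IUKM 2018, LNAI 10758, pp. 101–113 (2018)
10. Mangasarian, O.L.: Arbitrary-norm separating plane. Oper. Res. Lett. **24**, 15–23 (1999)
11. Nakayama, Y., Yamagishi, M., Yamada, I.: A hierarchical convex optimization for multiclass SVM achieving maximum pairwise margins with least empirical hinge-loss. arXiv:2004.08180 (2020)
12. Schild, A., Rao, S., Srivastava, N.: Localization of electrical flows. arXiv:1708.01632 (2017)
13. Tatsumi, K., Tanino, T.: Support vector machines maximizing geometric margins for multi-class classification. TOP **22**(3), 815–840 (2014)
14. Tomczak-Jaegermann, N.: Banach–Mazur Distances and Finite-Dimensional Operator Ideals. Longman, Harlow (1989)
15. Woods, A.C.: A characteristic property of ellipsoids. Duke Math. J. **36**, 1–6 (1969)
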